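\documentclass[12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CP}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{A Transfer Principle from M-matrices to Proper Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rules that assign a matrix to every stable block Metzler matrix, of every size, and that commute with nonnegative block diagonal intertwiners. The stabilizing solution of a nonsymmetric Riccati equation is an example. Without assuming any regularity, we prove that such a rule is entrywise nonnegative if and only if it is an integral, against a positive measure, over paths through the blocks. It follows that every M-matrix inequality between such rules also holds for stable cross-positive matrices on any product of proper cones. For analytic rules, it is enough to check the inequality on symmetric tridiagonal Toeplitz matrices with all block assignments. We also show that the nonnegative rules which take stable sub-Markov generators to substochastic matrices are exactly those obtained by stopping the Markov chain at a randomized stopping time of its block label. Finally, among rational expressions in the blocks that are valid in all sizes, the Riccati solution has no upper bound and only nonpositive lower bounds.
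\end{abstract}

\section{Introduction}
\noindent The nonsymmetric algebraic Riccati equation
\begin{equation} \label{eq:ric}
\mathcal{R}(X) := XBX + DX + XA + C = 0
\end{equation}
is best understood when
$$L = \begin{pmatrix} A & B \\ C & D \end{pmatrix}$$
is stable and Metzler, i.e., when $-L$ is a nonsingular M-matrix. There is then a minimal nonnegative solution. It is stabilizing, it is the monotone limit of several iterations, and it has a meaning in terms of Markov chains \cite{guo2001,guohigham,rogers}. Vladu and Rantzer \cite{vr} proved that a stabilizing cone-preserving solution still exists when the nonnegative orthant is replaced by any proper cone, together with a converse; see \cite{vladu} for an application to control. Their aim was to find the structure responsible for the result, and they ended by asking how much of the remaining M-matrix theory carries over to cones. A similar question has been pursued in applied probability, where formulas for Markov chains have been extended to models with matrix-exponential parameters \cite{asmussen,bnnp}. These models need not be Markovian in any finite dimension \cite{peralta}.

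In both settings, results have been carried over one at a time, each with a new proof. There are reasons for this. A general cone has no entries to argue with, and a cross-positive matrix need not become cone-preserving when a multiple of the identity is added. Some M-matrix inequalities, such as Fischer's, are simply false on cones (Remark \ref{rem:limits}).

Here we answer the question for a whole class of statements at once. We consider \emph{rules}: constructions on stable block Metzler matrices of all sizes that commute with nonnegative block diagonal intertwiners. Any construction that respects direct sums and changes of basis within the blocks is a rule. Examples are Schur complements, the Riccati solution, its closed-loop matrices and its Newton iterates. The main result (Theorem \ref{thrm:main}) classifies the entrywise nonnegative rules. Each is a superposition, with a unique positive measure, of the products
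$$e^{t_0 L_{i_0 i_0}} L_{i_0 i_1} e^{t_1 L_{i_1 i_1}} \cdots L_{i_{k-1} i_k} e^{t_k L_{i_k i_k}}.$$
These products preserve any product cone on which $L$ is cross-positive. Hence every inequality between rules that holds for M-matrices holds on all cones, whatever its original proof. In particular, the existence statement of \cite{vr} follows from its M-matrix case.

The classification also has consequences for M-matrices themselves. An analytic rule is nonnegative once it is nonnegative on symmetric tridiagonal Toeplitz matrices with all block assignments (Theorem \ref{thrm:test}). Probabilistic interpretations, which are usually found case by case \cite{rogers,bnp}, exist for every nonnegative substochastic rule (Theorem \ref{thrm:stop}). Further, no sequence of rational rules converges to the Riccati solution from one side (Theorem \ref{thrm:rat}).

For a single block, the classification is in substance the classical link between M-matrices and completely monotone functions \cite{varga,micchelli,fiedler,bapat,bharali}. We take from that literature the use of bidiagonal test matrices. The intertwining axiom, and the idea of reading off coefficients from shift matrices, come from noncommutative function theory \cite{kvv}. Two of our lemmata adapt polyhedral arguments from the theory of weighted automata \cite{beal,sokolova} and from stability theory \cite{molchanov}. We know of no earlier classification for two or more blocks, and of no earlier general transfer theorem.

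Section 2 collects background material and defines rules and paths. Section 3 states the results and then proves them, and Section 4 mentions some questions that remain.

\section{Preliminaries}
This section fixes notation and records the known facts that we use.

\subsection{Definitions and Notation}
Matrices are real unless stated otherwise. The symbols $\geq$ and $>$ are meant entrywise, $\one$ is the vector of ones, $e_j$ is a coordinate vector, and $\rho$ is the spectral radius. A square matrix is stable if its eigenvalues have negative real part, and Metzler if its offdiagonal entries are nonnegative.

An integer $m \geq 1$ is fixed throughout. Every index of a square matrix $L$ carries a label in $\{1, \dots, m\}$. The indices with label $i$ form block $i$, which may be empty and need not be consecutive. We write $E_i$ for the coordinate projection onto block $i$ and $L_{ij} = E_i L E_j$. A block is identified with its padding by zeros, except that its spectrum always refers to the unpadded block. A rectangular matrix $T$ with labelled rows and columns is block diagonal if $TE_i = E_i T$ for all $i$. It intertwines $L$ with $L'$ if $TL = L'T$. Labels are retained in direct sums.

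\subsection{Cone Theory}
A cone $K$ is proper if it is closed, convex, pointed and has interior points. Its dual is denoted by $K_*$. We write $x \succeq 0$ for $x \in K$, and $x \succ 0$ when $x$ is interior. For matrices, $Y \succeq 0$ means $YK \subseteq K$, and such matrices form a closed convex cone. A matrix $L$ is cross-positive on $K$ if $y^\top L x \geq 0$ whenever $x \in K$, $y \in K_*$ and $y^\top x = 0$. In that case $L^\top$ is cross-positive on $K_*$.

\begin{lemma} \label{lem:cross} \cite{sv,st}
A matrix $L$ is cross-positive on a proper cone $K$ if and only if $e^{tL} \succeq 0$ for all $t \geq 0$. A cross-positive $L$ is stable if and only if $Lv \prec 0$ for some $v \succ 0$.
\end{lemma}

A \emph{product cone} is a cone $K = K_1 \times \dots \times K_m$, where $K_i$ is a proper cone in the range of $E_i$. A matrix $L$ is cross-positive on $K$ if and only if each $L_{ii}$ is cross-positive on $K_i$ and $L_{ij} K_j \subseteq K_i$ for $i \neq j$. This is \cite[Lemma 5]{vr} for two equal factors, and the proof is the same in general.

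Let $\M$ be the class of labelled stable Metzler matrices of all sizes. Let $\CP \supseteq \M$ be the class of labelled stable matrices that are cross-positive on some product cone. If $N \in \M$ and $c > 0$ is large, then $N = c(P - I)$ with $P \geq 0$ and $\rho(P) < 1$.

\begin{lemma} \label{lem:guo} Let $N \in \M$.
\begin{enumerate}
\item[(i)] \cite{guo2001,guohigham,guo2013} If $m = 2$ and $A, B, C, D$ are the blocks of $N$, then (\ref{eq:ric}) has a minimal nonnegative solution $X(N)$. The matrices $A + BX(N)$ and $D + X(N)B$ are stable and Metzler. Newton's method started at $0$ is well defined and increases to $X(N)$. If $N\one \leq 0$, then $X(N)\one \leq \one$.
\item[(ii)] \cite{guo2003} For every diagonal matrix $\Delta$, the equation $U^2 + \Delta U + N = 0$ has exactly one stable Metzler solution.
\end{enumerate}
\end{lemma}

\subsection{Rules and Paths}
A \emph{rule} $F$ assigns to every $N \in \M$ a matrix $F(N)$ of the same size, in such a way that
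\begin{equation} \label{eq:rule}
TN = N'T \quad \Longrightarrow \quad TF(N) = F(N')T
\end{equation}
for all $N, N' \in \M$ and all block diagonal $T \geq 0$. No continuity is required. The rule is \emph{nonnegative} if $F(N) \geq 0$ for all $N \in \M$.

Property (\ref{eq:rule}) holds whenever $F$ respects direct sums and block diagonal similarities, since $\left(\begin{smallmatrix} I & T \\ 0 & I \end{smallmatrix}\right)$ commutes with $N' \oplus N$. The matrices $N$ and $E_i$ are rules. Rules are closed under linear combinations, products, exponentials, inverses and pointwise limits when these exist, and under solving Sylvester equations with stable coefficients.

An \emph{itinerary} is a sequence of labels $\alpha = (i_0, \dots, i_k)$, $k \geq 0$, in which neighbours differ. A \emph{path} is a pair $\gamma = (\alpha, t)$ with sojourn times $t = (t_0, \dots, t_k) \in [0, \infty)^{k+1}$. Let $\Gamma$ be the set of paths. A measure $\mu$ on $\Gamma$ is thus a family of Borel measures $\mu_\alpha$ on orthants. We set
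$$L_\gamma = E_{i_0} e^{t_0 L_{i_0 i_0}} L_{i_0 i_1} e^{t_1 L_{i_1 i_1}} \cdots L_{i_{k-1} i_k} e^{t_k L_{i_k i_k}}.$$
By Lemma \ref{lem:cross}, $L_\gamma \succeq 0$ whenever $L$ is cross-positive on a product cone.

We shall need Bernstein's theorem in several variables.

\begin{lemma} \label{lem:bern} \cite[Chap. 4]{bochner}
Let $\varphi$ be smooth on $(0, \infty)^d$ with $(-1)^{|n|} \partial^n \varphi \geq 0$ for every multi-index $n$. Then $\varphi(s) = \int e^{-s \cdot t} \mu(dt)$ for a unique positive measure $\mu$ on $[0, \infty)^d$.
\end{lemma}

\section{Results}
We first state all the results and then turn to the proofs. The central one is the following.

\begin{theorem} \label{thrm:main}
Every rule $F$ has a unique extension to $\CP$ that satisfies (\ref{eq:rule}) for all block diagonal $T$, regardless of sign. The following are equivalent:
\begin{enumerate}
\item[(i)] $F(N) \geq 0$ for every $N \in \M$.
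\item[(ii)] There is a positive measure $\mu$ on $\Gamma$ such that
\begin{equation} \label{eq:rep}
F(L) = \int_\Gamma L_\gamma \, \mu(d\gamma)
\end{equation}
for every $L \in \CP$, the integral being absolutely convergent.
\item[(iii)] $F(L)K \subseteq K$ for every product cone $K$ and every stable $L$ that is cross-positive on $K$.
\end{enumerate}
The measure $\mu$ is unique.
\end{theorem}

Conversely, any positive measure for which (\ref{eq:rep}) converges on $\M$ clearly defines a nonnegative rule. For instance, Lebesgue measure gives $-L^{-1}$. The extension to $\CP$ commutes with the operations listed in Section 2.3, so formulas and identities keep their meaning on $\CP$. Inequalities between rules transfer by applying the theorem to their difference. Other properties transfer as well.

\begin{corollary} \label{cor:transfer}
Let $F$ be a rule and let $L$ be stable and cross-positive on a product cone $K$.
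\begin{enumerate}
\item[(i)] If $F(N)$ is Metzler for all $N \in \M$, then $F(L)$ is cross-positive on $K$. Moreover, $F(L) \succeq F(L')$ for every stable $L' \preceq L$ that is cross-positive on $K$.
\item[(ii)] A set that contains the spectrum of $F(N)$ for all $N \in \M$ also contains that of $F(L)$. The same holds for each diagonal block.
\item[(iii)] If rules $F_k$ converge to $F$ pointwise on $\M$, then $F_k(L) \to F(L)$.
\end{enumerate}
\end{corollary}

Call a rule \emph{analytic} if, near each $N \in \M$, it agrees on $\M$ with a real analytic function of the entries.

\begin{theorem} \label{thrm:test}
A rule $F$ is nonnegative if and only if it is analytic and $F(N) \geq 0$ for every symmetric tridiagonal Toeplitz matrix $N \in \M$, with every labelling of its indices.
\end{theorem}

For the next result, let $N \in \M$ satisfy $N\one \leq 0$. It generates a Markov chain $\xi_t$ with lifetime $\zeta$. For $t < \zeta$, let $\gamma_t \in \Gamma$ list the blocks visited up to time $t$ and the time spent in each visit. A \emph{stopping policy} is a Borel function $h : \Gamma \to [0,1]$ that does not decrease when a path is prolonged and is right continuous in the last sojourn time. It defines the randomized stopping time
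$$\tau = \inf \{ t < \zeta : h(\gamma_t) \geq \omega \},$$
where $\omega$ is uniform on $(0,1)$ and independent of the chain, cf. \cite{baxter}. The policy sees only the past labels and does not depend on $N$.

\begin{theorem} \label{thrm:stop}
For a nonnegative rule $F$, the following are equivalent:
\begin{enumerate}
\item[(i)] $F(N)\one \leq \one$ for every $N \in \M$ with $N\one \leq 0$.
\item[(ii)] There is a stopping policy such that $F(N)_{xy} = \Pr_x(\tau < \zeta, \ \xi_\tau = y)$ for every such $N$ and all states $x, y$.
\end{enumerate}
Suppose that these hold, that $L$ is cross-positive on a product cone, and that $Lv \preceq 0$ for some $v \succ 0$. Then, even if $L$ is not stable, the integral (\ref{eq:rep}) converges absolutely to $F(L) = \lim_{\varepsilon \downarrow 0} F(L - \varepsilon I)$, and $F(L)v \preceq v$.
\end{theorem}

We illustrate the transfer on the two equations of Lemma \ref{lem:guo}. The Riccati solution is regarded as a $(2,1)$ block.

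\begin{corollary} \label{cor:ric}
Let $L$ be cross-positive on a product cone $K$.
\begin{enumerate}
\item[(i)] If $m = 2$ and $L$ is stable, then (\ref{eq:ric}) has a solution $X(L) \succeq 0$ for which $A + BX(L)$ and $D + X(L)B$ are stable and cross-positive. It is nondecreasing in $L$, and Newton's method started at $0$ increases to it. Further, $X(L) \preceq Y$ whenever $Y \succeq 0$ and $\mathcal{R}(Y) \preceq 0$.
\item[(ii)] If $m = 2$ and $Lv \preceq 0$ for some $v \succ 0$, then (\ref{eq:ric}) has a minimal cone-preserving solution.
\item[(iii)] If $L$ is stable and $\Delta = \sum_i d_i E_i$ with $d_i \in \R$, then $U^2 + \Delta U + L = 0$ has a stable solution that is cross-positive on $K$.
\end{enumerate}
\end{corollary}

For $K_1 = K_2$, the first sentence of (i) is due to \cite{vr}. Our last result uses the measure itself. Call a rule \emph{rational} if it is obtained from $N, E_1, \dots, E_m$ by finitely many linear combinations, products and inversions, where each inverse exists on all of $\M$.

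\begin{theorem} \label{thrm:rat}
Let $m = 2$ and let $F$ be a rational rule. If $F(N)_{21} \leq X(N)$ for all $N \in \M$, then $F(N)_{21} \leq 0$ for all $N \in \M$. The inequality $F(N)_{21} \geq X(N)$ cannot hold for all $N \in \M$.
\end{theorem}

\begin{remark}
For scalar blocks we have $C/|A + D| \leq X \leq C/|D|$, so it matters that all sizes are allowed. Theorem \ref{thrm:rat} explains a feature of the known monotone methods. They either solve Sylvester equations, as do Newton's method and the iteration in \cite{vr}, or use the individual diagonal entries of $N$, as do the splitting in \cite{guo2013} and the parameter choice in the doubling algorithm \cite{glx}.
\end{remark}

\begin{remark} \label{rem:limits}
Invariance under similarity cannot replace (\ref{eq:rule}). Let $K_1 = K_2$ be the Lorentz cone $x_1 \geq (x_2^2 + x_3^2)^{1/2}$, and take $A = D = -2I$, $B = I$ and $C = \operatorname{diag}(1, -1, -1)$. Then $L$ is stable and cross-positive. However, $\operatorname{tr}(BC) I$, which is nonnegative on $\M$, equals $-I$. Fischer's inequality also fails, as $\det(-L) = 75 > 64 = \det(-A)\det(-D)$.

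Nor do arbitrary conditional statements transfer. If $N$ and $-2I - N$ are both Metzler, then $N$ has real eigenvalues. The analogue on the Lorentz cone fails for $-I$ plus a generator of rotations about the axis.
\end{remark}

The proofs rest on four lemmata. The first removes the sign restriction from (\ref{eq:rule}), by an argument of the kind used in \cite{beal,sokolova}.

\begin{lemma} \label{lem:inv}
Let $F$ be a rule and $N, N' \in \M$. Then $F(N \oplus N') = F(N) \oplus F(N')$. Every subspace $W$ that is invariant under $N, E_1, \dots, E_m$ is invariant under $F(N)$.
\end{lemma}
\begin{proof}
The first claim is (\ref{eq:rule}) applied to the two inclusions. For the second, write $N = c(P - I)$ with $P \geq 0$ and $\rho(P) < 1$, and choose $w > 0$ with $w^\top P < w^\top$. The polyhedral cone
$$\{ (p, q) : p \geq 0, \ q \geq 0, \ p - q \in W \}$$
is invariant under $P \oplus P$ and under each $E_i \oplus E_i$. It is therefore generated by finitely many nonzero vectors, each supported in one block. Take these as the columns of $\binom{G_1}{G_2}$, labelled by their blocks. Then $G_1, G_2 \geq 0$ are block diagonal, and the range of $G_1 - G_2$ is $W$.

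By invariance, there is a matrix $P' \geq 0$ with $PG_a = G_a P'$ for $a = 1, 2$. The positive row vector $\hat w^\top = w^\top (G_1 + G_2)$ satisfies $\hat w^\top P' < \hat w^\top$, so $M = c(P' - I)$ lies in $\M$. Since $G_a M = N G_a$, property (\ref{eq:rule}) gives $F(N)(G_1 - G_2) = (G_1 - G_2) F(M)$.
\end{proof}

The second is a block version of the construction of polytopic Lyapunov functions \cite{molchanov}. The matrix $T$ that it provides does not respect the order, so it says nothing about positivity by itself.

\begin{lemma} \label{lem:cover}
For every $L \in \CP$ there are $N \in \M$ and a surjective block diagonal $T$ with $LT = TN$.
\end{lemma}
\begin{proof}
Let $L$ be cross-positive on the product cone $K$. Lemma \ref{lem:cross}, applied to $L^\top$, gives $w$ in the interior of $K_*$ and $\delta > 0$ such that $w^\top L x \leq -\delta w^\top x$ on $K$. Define the norm
$$\|x\| = \min \{ w^\top (p + q) : x = p - q, \ p, q \in K \}.$$
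Since $K$ is a product, $\|x\| = \sum_i \|E_i x\|$. Since $e^{tL} K \subseteq K$, we have $\|e^{tL}\| \leq e^{-\delta t}$. Hence $\|I + \varepsilon L\| \leq e^{-\delta \varepsilon} + O(\varepsilon^2)$, and we can fix $\varepsilon > 0$ and $\theta$ with $\|I + \varepsilon L\| < \theta < 1$.

In each block, choose finitely many unit vectors whose convex hull contains the ball of radius $\theta$ in that block. Let $T$ have all these vectors as columns. Every $x$ can then be written as $Tz$ with $z \geq 0$ and $\one^\top z \leq \|x\|/\theta$. Doing so for the columns of $(I + \varepsilon L)T$ gives $(I + \varepsilon L)T = TP$, where $P \geq 0$ has column sums less than one. Take $N = (P - I)/\varepsilon$.
\end{proof}

We call such a pair $(N, T)$ a \emph{cover} of $L$.

\begin{lemma} \label{lem:ext}
Every rule $F$ has a unique extension to $\CP$ that commutes with all block diagonal intertwiners. For any cover of $L$, it is determined by
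\begin{equation} \label{eq:ext}
F(L) T = T F(N).
\end{equation}
\end{lemma}
\begin{proof}
Equation (\ref{eq:ext}) is necessary, which proves uniqueness. It does define a matrix $F(L)$, because $\ker T$ is invariant under $F(N)$ by Lemma \ref{lem:inv}. Now let $(N', T')$ cover $L'$, and let $V$ be block diagonal with $VL = L'V$. The subspace $\{ (x, x') : VTx = T'x' \}$ is invariant under $N \oplus N'$ and the block projections, and hence under $F(N) \oplus F(N')$. As $T'$ is onto, every $x$ occurs in such a pair, and
$$V F(L) T x = VT F(N) x = T' F(N') x' = F(L') T' x' = F(L') V T x.$$
Thus $VF(L) = F(L')V$. The case $V = I$ shows that $F(L)$ does not depend on the cover, and the cover $(N, I)$ shows that $F$ is unchanged on $\M$.
\end{proof}

The fourth lemma turns a rule into a linear functional. A \emph{word} $u = (j_0, \dots, j_\ell)$ is a sequence of labels with repetitions allowed, and $|u| = \ell$. Put
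$$P_u = E_{j_0} P E_{j_1} P \cdots P E_{j_\ell}.$$
Let $S_u$ be the matrix with indices $0, \dots, \ell$, labelled by $j_0, \dots, j_\ell$, that has ones on the superdiagonal and zeros elsewhere. Given a rule $F$ and $c > 0$, define
$$F_c(P) = F(c(P - I)), \qquad a_c(u) = e_0^\top F_c(S_u) e_\ell$$
for $P \geq 0$ with $\rho(P) < 1$. For such a $P$ and real vectors $x, y$, we call $r(u) = y^\top P_u x$ the \emph{series} of $(y, P, x)$. By taking direct sums, we see that the series form a vector space of functions on words.

\begin{lemma} \label{lem:fun}
For each rule $F$ and each $c > 0$, there is a linear functional $\Lambda$ on the space of series such that $\Lambda(r) = y^\top F_c(P) x$ whenever $r$ is the series of $(y, P, x)$. Every finitely supported function $r$ is a series, and for it $\Lambda(r) = \sum_u a_c(u) r(u)$.
\end{lemma}
\begin{proof}
Since $F$ respects direct sums, the first claim follows if $r = 0$ implies $y^\top F_c(P) x = 0$. The span of the vectors $P_u x$ contains $x$ and is invariant under $P$ and the $E_i$. By Lemma \ref{lem:inv}, it contains $F_c(P) x$. If $r = 0$, it is orthogonal to $y$, as required. For the second claim, the series of $(e_0, S_u, e_\ell)$ is the indicator function of $u$.
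\end{proof}

We shall also use the following observation. Let $r$ be the series of $(y, P, x)$, and let $Q \geq 0$ satisfy $\rho(Q)\rho(P) < 1$. Label $Q \otimes P$ by its second factor. Then
\begin{equation} \label{eq:tensor}
(q \otimes y, \ Q \otimes P, \ p \otimes x) \quad \text{has the series} \quad u \mapsto (q^\top Q^{|u|} p) \, r(u).
\end{equation}

With these tools in hand, we prove the theorems.

\begin{proof}[Proof of Theorem \ref{thrm:main}]
The extension is given by Lemma \ref{lem:ext}. Statement (ii) implies (iii) because $L_\gamma \succeq 0$ and the cone-preserving matrices form a closed convex cone. Statement (iii) contains (i) as a special case. We assume (i) and derive (ii) in three steps.

\emph{Step 1: a series expansion.} We claim that
\begin{equation} \label{eq:words}
F_c(P) = \sum_u a_c(u) P_u
\end{equation}
for all $c > 0$ and all $P \geq 0$ with $\rho(P) < 1$. Note that $a_c(u) \geq 0$ by (i). Let $r$ be the series of $(y, P, x)$, where $x$ and $y$ are coordinate vectors, and choose $\theta > 1$ with $\theta \rho(P) < 1$.

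Call a sequence $b = (b_\ell)_{\ell \geq 0}$ admissible if $b_\ell = q^\top Q^\ell p$ with $p, q, Q \geq 0$ and $\rho(Q) \leq \theta$. For such a sequence, (\ref{eq:tensor}) and (i) show that $br : u \mapsto b_{|u|} r(u)$ is a series with $\Lambda(br) \geq 0$. Admissible sequences are closed under sums and under prefixing a zero. They include the nonnegative sequences of finite support, the constant $1$, the sequence $\theta^\ell$, and the sequence $\theta^\ell - 1$, which is the upper right entry of $\left(\begin{smallmatrix} \theta & \theta - 1 \\ 0 & 1 \end{smallmatrix}\right)^\ell$.

Let $b^{(n)}$ be the indicator of $\{\ell \geq n\}$. By the above, both $b^{(n)}_\ell$ and $\theta^{\ell - n} - b^{(n)}_\ell$ are admissible. Therefore
$$0 \leq \Lambda(b^{(n)} r) \leq \theta^{-n} \, y^\top F_c(\theta P) x,$$
and the right-hand side tends to zero as $n \to \infty$. By Lemma \ref{lem:fun},
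$$y^\top F_c(P) x - \Lambda(b^{(n)} r) = \sum_{|u| < n} a_c(u) r(u),$$
and (\ref{eq:words}) follows.

\emph{Step 2: the measure.} For an itinerary $\alpha = (i_0, \dots, i_k)$ and $s \in (0, \infty)^{k+1}$, put
\begin{equation} \label{eq:phi}
N_\alpha(s) = S_\alpha - \operatorname{diag}(s_0, \dots, s_k), \qquad \varphi_\alpha(s) = e_0^\top F(N_\alpha(s)) e_k.
\end{equation}
Every word arises in exactly one way from an itinerary $\alpha$ and a vector $n$ of nonnegative integers, by writing each label $i_j$ a total of $n_j + 1$ times in a row. Denote this word by $\alpha^n$. For $s \in (0, c]^{k+1}$, equation (\ref{eq:words}) with $P = I + N_\alpha(s)/c$ gives
\begin{equation} \label{eq:phiseries}
\varphi_\alpha(s) = c^{-k} \sum_n a_c(\alpha^n) \prod_{j=0}^k (1 - s_j/c)^{n_j}.
\end{equation}
This is a convergent power series with nonnegative coefficients. Hence $\varphi_\alpha$ is smooth with $(-1)^{|n|} \partial^n \varphi_\alpha \geq 0$ on $(0, c)^{k+1}$. As $c$ is arbitrary, Lemma \ref{lem:bern} provides a positive measure $\mu_\alpha$ with Laplace transform $\varphi_\alpha$. These measures make up $\mu$.

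Write $p_n(t) = e^{-t} t^n / n!$. We insert $e^{-s_j t_j} = \sum_{n_j} p_{n_j}(c t_j) (1 - s_j/c)^{n_j}$ into the Laplace transform and compare coefficients with (\ref{eq:phiseries}). The result is
\begin{equation} \label{eq:coef}
a_c(\alpha^n) = c^k \int \prod_{j=0}^k p_{n_j}(c t_j) \, \mu_\alpha(dt).
\end{equation}

\emph{Step 3: the representation.} Let $N = c(P - I) \in \M$ with $P \geq 0$. Then $E_i e^{t N_{ii}} = \sum_n p_n(ct) E_i (P E_i)^n$, and $N_{ij} = c E_i P E_j$ for $i \neq j$. For $\gamma = (\alpha, t)$ we thus have
$$N_\gamma = c^k \sum_n \prod_{j=0}^k p_{n_j}(c t_j) \, P_{\alpha^n}.$$
All terms are nonnegative. By Tonelli's theorem, (\ref{eq:coef}) and (\ref{eq:words}),
$$\int_\Gamma N_\gamma \, \mu(d\gamma) = \sum_u a_c(u) P_u = F(N).$$
Now let $L \in \CP$ have the cover $(N, T)$. Then $L_\gamma T = T N_\gamma$, and $T$ has a right inverse. Hence $\int L_\gamma \, \mu(d\gamma)$ converges absolutely, and it equals $F(L)$ by (\ref{eq:ext}). This proves (ii).

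As for uniqueness, $e_0^\top N_\alpha(s)_\gamma e_k$ equals $e^{-s \cdot t}$ if $\gamma = (\alpha, t)$, and vanishes if $\gamma$ has another itinerary. So (\ref{eq:rep}) forces $\mu_\alpha$ to have the Laplace transform $\varphi_\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:transfer}]
Parts (ii) and (iii) follow from (\ref{eq:ext}), since $T$ is block diagonal and onto. In (i), the rule $e^{tF}$ is nonnegative for $t \geq 0$. By Theorem \ref{thrm:main} and Lemma \ref{lem:cross}, $F(L)$ is therefore cross-positive. Next, the matrix
$$\hat L = \begin{pmatrix} L & L - L' \\ 0 & L' \end{pmatrix}$$
is stable and cross-positive on $K \times K$, which is a product cone when both copies keep their labels. The matrices $\binom{I}{0}$ and $\binom{-I}{I}$ intertwine $L$ and $L'$, respectively, with $\hat L$. Hence the upper right block of $F(\hat L)$ is $F(L) - F(L')$. Since $F(\hat L)$ is cross-positive on $K \times K$, this block preserves $K$.
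\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:test}]
Let $F$ be nonnegative and $N \in \M$. Choose $\delta > 0$ such that $\bar N = N + \delta \one \one^\top$ is stable. If $N'$ is a complex matrix with $|N' - N| \leq \delta$ entrywise, then $|N' + cI| \leq \bar N + cI$ for large $c$. Expanding the exponentials gives $|N'_\gamma| \leq \bar N_\gamma$. So (\ref{eq:rep}) defines a holomorphic function of $N'$ near $N$, and $F$ is analytic.

Conversely, let $F$ be analytic. Fix $c > 0$ and $P \geq 0$ with $\rho(P) < 1$. The function $g(z) = F_c(zP)$ is analytic on a neighbourhood of $[0,1]$. We claim that
\begin{equation} \label{eq:taylor}
\frac{g^{(\ell)}(0)}{\ell!} = \sum_{|u| = \ell} a_c(u) P_u.
\end{equation}
Let $Q$ be upper bidiagonal, with distinct diagonal entries $z_0, \dots, z_\ell \in (0,1)$ and ones on the superdiagonal. Then $e_0^\top Q^n e_\ell$ is the divided difference of $z^n$ at these points. By (\ref{eq:tensor}) and the linearity of $\Lambda$, the number $(e_0 \otimes y)^\top F_c(Q \otimes P)(e_\ell \otimes x)$ is the divided difference of $y^\top g(z) x$ at the same points. Let all $z_j$ tend to zero. The divided difference tends to $y^\top g^{(\ell)}(0) x / \ell!$. The matrix $Q$ tends to the shift, for which the series in (\ref{eq:tensor}) is $y^\top P_u x$ on words with $|u| = \ell$ and zero elsewhere. The continuity of $F$ and Lemma \ref{lem:fun} now give (\ref{eq:taylor}).

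Suppose further that $F$ is nonnegative on the test matrices. Given a word $u$ with $|u| = \ell$, take $P = (S_u + S_u^\top)/2$. Then $\rho(P) < 1$, and (\ref{eq:taylor}) gives
$$e_0^\top g(z) e_\ell = a_c(u) (z/2)^\ell + O(z^{\ell + 1}).$$
Since $c(zP - I)$ is a test matrix for $0 < z \leq 1$, we conclude that $a_c(u) \geq 0$. For general $P$, each entry of $g$ therefore has nonnegative Taylor coefficients at zero, and it is analytic at every point of $[0,1]$. By Pringsheim's theorem, its radius of convergence exceeds one. Hence $F_c(P) = g(1) \geq 0$, and every $N \in \M$ is of the form $c(P - I)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:stop}]
It is clear that (ii) implies (i). Assume (i), and let $\mu$ be the measure of $F$. Fix an itinerary $\alpha = (i_0, \dots, i_k)$ and write $\alpha_j = (i_0, \dots, i_j)$. Define a measure $\nu$ in the variables $(t_0, \dots, t_{k-1}) \in [0, \infty)^k$ by
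$$\int f \, d\nu = \int f \, d\mu_\alpha + \sum_{j < k} \int \Big( \int_{t_j \geq t'} f \, dt_j \cdots dt_{k-1} \Big) \mu_{\alpha_j}(dt_0 \cdots dt_{j-1} \, dt').$$
We first show that $\nu$ is at most Lebesgue measure, which for $k = 0$ means a unit mass.

Consider the pure birth chain that visits the blocks $i_0, \dots, i_k$ in turn. For $j < k$, its $j$th visit consists of $n_j + 1$ phases of rate $c$, and so its duration has the density $g_j(t) = c \, p_{n_j}(ct)$. The last visit consists of one state, from which the chain is killed at rate $\varepsilon$. The first entry of $N_\gamma \one$ is
$$g_0(t_0) \cdots g_{j-1}(t_{j-1}) \int_{t_j}^\infty g_j(t) \, dt$$
if $\gamma$ has the itinerary $\alpha_j$ with $j < k$. It is $g_0(t_0) \cdots g_{k-1}(t_{k-1}) e^{-\varepsilon t_k}$ for the itinerary $\alpha$, and zero for all others. Letting $\varepsilon \downarrow 0$ in (i) gives
$$\int \prod_{j < k} p_{n_j}(c t_j) \, d\nu \leq c^{-k}.$$
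Let $f \geq 0$ be continuous with compact support, and put $f_c(t) = \sum_n f(n/c) \prod_{j < k} p_{n_j}(c t_j)$. By the law of large numbers, $f_c \to f$ pointwise as $c \to \infty$. Also $\int f_c \, d\nu \leq c^{-k} \sum_n f(n/c)$, which is a Riemann sum for $f$. Fatou's lemma yields $\int f \, d\nu \leq \int f \, dt$, as claimed.

In particular, the marginal of $\mu_\alpha$ in the first $k$ variables is at most Lebesgue measure. We may therefore disintegrate
$$\mu_\alpha(dt) = dt_0 \cdots dt_{k-1} \, \kappa_\alpha(t_0, \dots, t_{k-1}; dt_k)$$
with a Borel kernel $\kappa_\alpha$ of mass at most one. Having done so for all itineraries, set
$$H(\alpha, t) = \sum_{j=0}^k \kappa_{\alpha_j}(t_0, \dots, t_{j-1}; [0, t_j]).$$
Then $h = \min(H, 1)$ is a stopping policy. The density of $\nu$ is $\sup_{t_k} H(\alpha, t)$, so this supremum is at most one for almost every $(t_0, \dots, t_{k-1})$.

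Now let $N \in \M$ with $N\one \leq 0$. The completed sojourn times of its chain have absolutely continuous joint laws. Thus, almost surely, $H(\gamma_t) \leq 1$ for all $t < \zeta$, and no sojourn ends at an atom of its kernel. Given the trajectory, the law of $\tau$ on $[0, \zeta)$ is then the Stieltjes measure $dH(\gamma_t)$. On each visit to a block, this is the corresponding kernel $\kappa$, shifted to the start of the visit.

Further, $(N_\gamma)_{xy} \, dt_0 \cdots dt_{k-1}$ is the probability, starting from $x$, that the first $k$ visits are as prescribed by $\gamma$, that the next visit is to block $i_k$ and lasts longer than $t_k$, and that the state $t_k$ time units into it is $y$. By Fubini's theorem,
$$\Pr\nolimits_x(\tau < \zeta, \ \xi_\tau = y) = \sum_\alpha \int (N_\gamma)_{xy} \, dt_0 \cdots dt_{k-1} \, \kappa_\alpha(t_0, \dots, t_{k-1}; dt_k) = F(N)_{xy}.$$
This proves (ii).

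For the last assertion, consider the rule $G(N) = (I - F(N))(-N)^{-1}$. Given $b > 0$, put $z = -N^{-1} b > 0$ and $T = \operatorname{diag}(z)$. Statement (i) for $T^{-1} N T$, together with (\ref{eq:rule}), gives $F(N) z \leq z$, i.e., $G(N) b \geq 0$. So $G$ is nonnegative.

Let $L$ and $v$ be as in the theorem. For $\varepsilon > 0$, the matrix $L_\varepsilon = L - \varepsilon I$ is stable by Lemma \ref{lem:cross}. Theorem \ref{thrm:main} gives $v - F(L_\varepsilon) v = G(L_\varepsilon)(-L_\varepsilon v) \succeq 0$. For $w$ in the interior of $K_*$, it follows that
$$\int_\Gamma e^{-\varepsilon (t_0 + \dots + t_k)} \, w^\top L_\gamma v \, \mu(d\gamma) \leq w^\top v.$$
We finish as in \cite[Theorem 2]{vr}, by using a bound in a single direction. The functional $Y \mapsto w^\top Y v$ is positive on nonzero $Y \succeq 0$, so by compactness it dominates a multiple of $\|Y\|$ on such $Y$. Monotone convergence shows that $\|L_\gamma\|$ is integrable. Dominated convergence then gives $F(L_\varepsilon) \to F(L)$, and hence $F(L)v \preceq v$.
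\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ric}]
We first check that $X(N)$ is a rule. Let $T = T_1 \oplus T_2$ intertwine $N$ with $N'$, and put $Z = T_2 X - X' T_1$, where $X = X(N)$ and $X' = X(N')$. Subtracting the two Riccati equations gives
$$(D' + X'B') Z + Z (A + BX) = 0.$$
Both coefficients are stable, so $Z = 0$.

The Newton iterates are defined by $X_0 = 0$ and
$$(D + X_k B) X_{k+1} + X_{k+1} (A + B X_k) = X_k B X_k - C.$$
Since $0 \leq X_k \leq X$ on $\M$, the two coefficients are stable and Metzler. So each $X_k$ is a rule. All claims in (i) except the last now follow from Lemma \ref{lem:guo}, Theorem \ref{thrm:main} and Corollary \ref{cor:transfer}. The last claim is conditional and needs one more identity:
$$(D + X_k B)(Y - X_{k+1}) + (Y - X_{k+1})(A + B X_k) = \mathcal{R}(Y) - (Y - X_k) B (Y - X_k).$$
If $Y \succeq X_k$, the right-hand side is some $-W \preceq 0$. Then
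$$Y - X_{k+1} = \int_0^\infty e^{t(D + X_k B)} W e^{t(A + B X_k)} \, dt \succeq 0.$$
Induction and passage to the limit give $Y \succeq X(L)$.

For (ii), Lemma \ref{lem:guo} shows that Theorem \ref{thrm:stop} applies to $X$. Hence $X(L - \varepsilon I)$ converges as $\varepsilon \downarrow 0$, and the limit is a cone-preserving solution of (\ref{eq:ric}). If $Y \succeq 0$ is any solution, its residual in the equation for $L - \varepsilon I$ is $-2\varepsilon Y \preceq 0$. So $X(L - \varepsilon I) \preceq Y$ by (i), and the limit is minimal.

For (iii), let $U$ and $U'$ be the solutions in Lemma \ref{lem:guo} for $N$ and $N'$, and let $T$ be a block diagonal intertwiner. Then $Z = TU - U'T$ satisfies $(U' + \Delta) Z + ZU = 0$. The matrix $U' + \Delta = N'(-U')^{-1}$ is Metzler. It is also stable, because any $w > 0$ with $w^\top N' < 0$ satisfies $w^\top (U' + \Delta) < 0$. Thus $Z = 0$, so $U$ is a rule and Corollary \ref{cor:transfer} applies.
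\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:rat}]
We may replace $F$ by $E_2 F E_1$. Let $\mu$ be the measure of $X$. The idea is that $\mu$ is singular, whereas a rational rule is not.

For an itinerary $\alpha$, let $\Sigma_\alpha$ be the set of $t \in (0, \infty)^{k+1}$ for which the total time in block $1$ equals the total time in block $2$. This is a Lebesgue null set. We claim that $\mu_\alpha$ is concentrated on it.

By Lemma \ref{lem:inv}, $X(N_\alpha(s))$ is upper triangular. Its entry $x_{jl}$ vanishes unless $j < l$, $i_j = 2$ and $i_l = 1$. In that case, (\ref{eq:ric}) reads
$$(s_j + s_l) \, x_{jl} = \delta_{l, j+1} + \sum_{j < p < l - 1} x_{jp} \, x_{p+1, l}.$$
By induction, $x_{jl}$ is a sum of products of factors $1/(s_p + s_q)$ with $i_p \neq i_q$, and every index from $j$ to $l$ occurs in each product. Each factor is the Laplace transform of the image of Lebesgue measure under $t \mapsto t(e_p + e_q)$, $t > 0$. Each product in $x_{0k}$ is the transform of a convolution of such measures, and this convolution is concentrated on $\Sigma_\alpha$. The claim follows.

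Next, let $\mathcal{A}$ be the algebra spanned by the products $r_0(s_0) \cdots r_k(s_k)$ of rational functions of one variable without poles in $(0, \infty)$. Consider the upper triangular matrices over $\mathcal{A}$ whose $j$th diagonal entry depends only on $s_j$. They include $N_\alpha(s)$, $E_1$ and $E_2$. They are closed under linear combinations, products, and inverses that exist for all $s > 0$. Hence $\psi_\alpha(s) = e_0^\top F(N_\alpha(s)) e_k$ lies in $\mathcal{A}$.

For large arguments, a rational function of one variable is the Laplace transform of an exponential polynomial on $[0, \infty)$ plus a distribution supported at zero. So $\psi_\alpha$ is the Laplace transform of a distribution that is a smooth function on the open orthant. By uniqueness of the Laplace transform, any signed measure with transform $\psi_\alpha$ is absolutely continuous there. In particular, it vanishes on all bounded Borel subsets of $\Sigma_\alpha$.

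Suppose that $X - F$ is nonnegative, and let $\nu$ be its measure from Theorem \ref{thrm:main}. Then $\mu_\alpha - \nu_\alpha$ has the transform $\psi_\alpha$, so $\nu_\alpha$ and $\mu_\alpha$ agree on $\Sigma_\alpha$. As $\mu_\alpha$ is concentrated there, $\nu \geq \mu$. Thus $X - F \geq X$ on $\M$, i.e., $F \leq 0$.

Suppose instead that $F - X$ is nonnegative, with measure $\nu$. Then the positive measure $\mu_\alpha + \nu_\alpha$ has the transform $\psi_\alpha$, and so it vanishes on $\Sigma_\alpha$. This forces $\mu = 0$, which is impossible because $X(N)$ is not identically zero.
\end{proof}

\section{Conclusions}
We have classified the entrywise nonnegative rules on stable block Metzler matrices as positive superpositions of path products. This identifies the structure behind the cone-preserving Riccati solution of \cite{vr}, and it shows that every other inequality between rules carries over to products of proper cones in the same way. The classification also gives a small family of test matrices for analytic rules, a stopping time interpretation of the nonnegative substochastic rules, and an obstruction to rational one-sided approximation of the Riccati solution.

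The principle concerns unconditional statements about rules. Some conditional statements, such as minimality, follow from it after a short argument, while others are false on general cones. It would be interesting to know exactly which ones transfer. We have also not described, by an explicit growth condition, the measures for which (\ref{eq:rep}) converges on all of $\M$.

\end{document}
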